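\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{A Superlocalized Hierarchical Basis with Exact Orthogonality across Levels for Elliptic Problems with Rough Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet problem for a symmetric, uniformly elliptic diffusion operator with bounded measurable coefficients on a polytope in $\mathbb{R}^d$, $d\ge2$, that carries a Cartesian mesh. We construct a hierarchical Riesz basis of $H^1_0$ with as many functions per level as the Haar basis. Different levels are exactly orthogonal in the energy inner product, and the stiffness matrix of each level has condition number as close to one as desired. The basis functions decay like $\exp(-cm^{d/(d-1)})$ outside patches of $m$ layers. The construction perturbs the piecewise constant right-hand sides of the Super-Localized Orthogonal Decomposition method and needs no stability assumption. Truncating the basis gives a sparse-compressed solution operator with an a priori error bound whose constants depend on the contrast but not on the number of levels. We also show that no stable hierarchical basis with orthogonal levels has a larger decay exponent, even for the Laplacian. The analysis is carried out for the continuous problem.
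\end{abstract}

\noindent\textbf{Keywords:} superlocalization, hierarchical basis, operator-adapted wavelets, sparse compression, numerical homogenization, rough coefficients
\\[1ex]
\textbf{AMS subject classifications:} 65N12, 65N15, 65N30, 65T60

\section{Introduction}

Let $d\ge2$, and let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz polytope that is partitioned by a Cartesian mesh $\T_0$ of cubes. We normalize their side length to one. Given $f\in L^2(\Omega)$, we seek $u\in V:=H^1_0(\Omega)$ with
\begin{equation}\label{eq:problem}
a(u,v):=\int_\Omega(\mathbf{A}\nabla u)\cdot\nabla v\,\mathrm{d}x=(f,v)_{L^2(\Omega)}\qquad\text{for all }v\in V.
\end{equation}
The coefficient $\mathbf{A}$ is measurable and symmetric, with eigenvalues in $[\alpha,\beta]\subset(0,\infty)$. Nothing else is assumed about it. We write $\A:V\to V'$ for the operator of \eqref{eq:problem} and $\|\cdot\|_a$ for the energy norm. Uniform refinement of $\T_0$ gives meshes $\T_\ell$ with $N_\ell$ elements of side $H_\ell=2^{-\ell}$. The piecewise constants on $\T_\ell$ form the space $\Q_\ell$, and $\Pi_\ell$ is the $L^2$-projection onto it.

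The Localized Orthogonal Decomposition (LOD) \cite{MaP14,AHP21} approximates $u$ in $\A^{-1}\Q_L$, using a basis that decays exponentially. Gamblets \cite{Owh17} split this space into $a$-orthogonal levels with well-conditioned stiffness matrices. This leads to sparse approximations of $\A^{-1}$ \cite{FeP20,SKO21}. The known a priori bounds for these methods require patches of order $\log(1/\mathrm{tol})$ layers for an accuracy $\mathrm{tol}$.

The Super-Localized Orthogonal Decomposition (SLOD) of Hauck and Peterseim \cite{HaPe23} aims at the faster decay $\exp(-cm^{d/(d-1)})$ in the number $m$ of layers. Its error analysis assumes that the optimized right-hand sides form a stable basis. The single-level method of \cite{FHKP24} avoids this assumption by using a partition of unity and several functions per patch. Recently, Hauck, Ma, and Peterseim \cite{HMP26} proved that every interior patch supports a normalized piecewise constant right-hand side with the conjectured localization error. Their result concerns one patch at a time and does not address the stability of the resulting family.

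Garay, Mohr, Peterseim, and Zimmer \cite{GMPZ24} introduced a hierarchical SLOD and a compressed solution operator $\mathcal{S}$ based on it. Their main estimate \cite[Section~4.5]{GMPZ24} bounds $\|\A^{-1}f-\mathcal{S}f\|_a$ by a fine-scale discretization error plus
\begin{equation}\label{eq:old}
\frac{H_L}{\pi\sqrt\alpha}\|f-\Pi_Lf\|_{L^2}
+C_\sharp\sqrt{\frac{N_EL}{\alpha}}\bigg(\frac{\zeta\sigma}{\sqrt{\lambda_{\min}(\mathbf{G})L}}+\frac{\delta^{\mathrm{tr}}}{\sqrt{\lambda_{\min}(\hat{\mathbb{A}})}}+\tau\bigg)\|f\|_{L^2}.
\end{equation}
Here $N_E$ is the patch size, $\sigma$ measures the localization error, and $\zeta$ bounds certain expansion coefficients. The matrices $\mathbf{G}$ and $\hat{\mathbb{A}}$ are the Gram matrix of the right-hand sides and the stiffness matrix. The term $\delta^{\mathrm{tr}}$ measures the loss of orthogonality across levels, and $\tau$ collects the errors made in inverting the diagonal blocks. The a priori bound given there for $\sigma$ is $CH_L^{-1}e^{-cm}$, and no lower bound for $\lambda_{\min}(\mathbf{G})$ is proved. Superexponential convergence together with stability is observed numerically.

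In this paper we construct a hierarchical basis for which superexponential decay, stability, and exact orthogonality across levels all hold, for every coefficient $\mathbf{A}$ as above (Theorem~\ref{thm:basis}). It has $N_L$ functions on the levels $0,\dots,L$, and the same basis serves for all $L$ and all accuracies. After truncation to $m\ge m_0$ layers, and for $L\ge j_0$, the compressed operator satisfies
\begin{equation}\label{eq:new}
\|\A^{-1}f-\mathcal{S}f\|_a\le\frac{H_{L-j_0}}{\pi\sqrt\alpha}\|f-\Pi_{L-j_0}f\|_{L^2}+C\big(e^{-cm^{d/(d-1)}}+\tau\big)\|f\|_{L^2};
\end{equation}
see Theorem~\ref{thm:main}. The integer $j_0$ depends only on $d$ and the diameter of $\Omega$. The constants $C,c,m_0$ also depend on $\alpha$ and $\beta$, but not on $L$. Hence \eqref{eq:new} contains no a posteriori quantity and no factor that grows with $L$ or $m$. Theorem~\ref{thm:sharp} shows that the exponent $d/(d-1)$ is optimal for bases of this kind.

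Three differences from \cite{GMPZ24} should be kept in mind. First, the right-hand sides of our basis functions belong to $L^2(\Omega)$ but need not be piecewise constant. Our theorems therefore say nothing about the particular basis computed in \cite{GMPZ24}. Second, the first term in \eqref{eq:new} is shifted by $j_0$ levels, which costs a constant factor in the number of unknowns. Third, we work in $V$ and do not analyze a fine-scale discretization or the offline cost.

The idea of the construction is as follows. By \cite{HMP26}, the $\A$-harmonic functions on a box of $r^d$ elements lie, up to an error $\exp(-cr^{d/(d-1)})$, in a space of dimension less than $r^d$. A very small perturbation makes the element averages injective on that space, although with a very large inverse. We apply such perturbations on boxes of all sizes. An iteration then turns the badly bounded approximate inverses into one exact inverse that is well bounded and superlocalized. A second perturbation of the same type yields exact orthogonality across levels.

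Section~\ref{sec:local} develops the calculus of local operators. Section~\ref{sec:basis} constructs the basis, and Section~\ref{sec:compression} analyzes the compressed operator. Section~\ref{sec:sharp} proves the optimality of the exponent. Throughout, $p:=d/(d-1)$, distances are measured in the maximum norm, and $\nu:=\operatorname{diam}\Omega$.

\section{Local operators and their inverses}\label{sec:local}

\subsection{Scaling and constants}

In Sections~\ref{sec:local} and~\ref{sec:basis} we consider one level $\ell$ at a time and rescale lengths so that its mesh size is one. Then $\Omega$ is a union of cubes of side $D=2^\ell$ and has diameter $\nu D$. For a power of two $r\le D$, the symbols $\T^r$, $\Q^r$, $\Pi^r$ refer to the mesh of size $r$. We write $\|\cdot\|$ for the $L^2$-norm and for operator norms. The space $V$ carries the norm $\|v\|_V^2=\|v\|_a^2+\|v\|^2$, and $V'$ carries the dual norm. A prime on an operator denotes its transpose with respect to the $L^2$-pairing.

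The construction has two parameters, $K=2^J\ge8$ and $\eps\in(0,1/2]$, and it uses only levels with $D\ge K$. We distinguish two kinds of generic constants.
\begin{itemize}
\item Constants called $\lambda$ depend only on $d$ and $\nu$.
\item Constants called $C$ may also depend on $\alpha$, $\beta$, and $K$.
\end{itemize}
Neither kind depends on $\eps$ or on the level. We always assume that $\eps$ is below a threshold depending on $d,\nu,\alpha,\beta,K$. The symbol $O(s)$ stands for an operator of norm at most $Cs$.

A \emph{cellwise space} is a sum $E=\bigoplus_{T\in\T^K}E_T$ of subspaces $E_T\subset L^2(T)$ of a common finite dimension $n_E$. We write $\pi_E$ for the $L^2$-projection onto $E$. For a union $\omega$ of elements of $\T^K$, the space $E(\omega)$ consists of the functions in $E$ supported in $\omega$. All operators below act between $V$, $V'$, $L^2=L^2(\Omega)$, cellwise spaces, and products of these.

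\subsection{Superlocalized operators}

An operator $T$ has \emph{bandwidth} at most $r$ if $\supp Tv$ always lies within distance $r$ of $\supp v$. Bandwidths add under composition, and $\A$ has bandwidth zero. Transposition increases the bandwidth by at most $K$, which bounds the bandwidth of $\pi_E$. Set
\[
\kappa:=4^{d-1},\qquad\theta:=\kappa^p=4^d,\qquad\eta_k:=\eps^{\theta^k},
\]
so that $\eta_{k+1}\le\eta_k^{16}$.

\begin{definition}
Let $R\ge K$. An operator $T$ is \emph{$R$-local} if for every $k\ge0$ there is an operator $T_k$ between the same spaces with bandwidth at most $\kappa^kR$ and $\|T-T_k\|\le\eta_k$.
\end{definition}

Since $\log(1/\eta_k)$ is proportional to $(\kappa^k)^p$, this describes superexponential decay with exponent $p$. We use two rules without further comment.
\begin{itemize}
\item[(L1)] Transposes, sums, and products of at most $n$ operators that are $R$-local and have norm at most $\eps^{-4}$ are $\lambda_nR$-local, where $\lambda_n$ depends only on $n$ and $d$.
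\item[(L2)] If $T^{(k)}$ has bandwidth at most $\kappa^kR$ for $k\ge0$, and $T^{(k)}=O(\eta_k)$ for $k\ge1$, then $\sum_kT^{(k)}$ is $R$-local.
\end{itemize}
For (L1), replace each operator by its approximant of index $k+j$. The error is at most $n(2\eps^{-4})^{n-1}\eta_{k+j}$, which is at most $\eta_k$ for a suitable $j=j(n)$. For (L2), use the partial sums.

\subsection{From approximate to exact inverses}

All perturbations in this paper come from the following elementary fact.

\begin{lemma}\label{lem:polar}
Let $X:S\to F$ be a linear map between Euclidean spaces with $\dim S\le\dim F$. There is an isometry $\mathcal{O}:S\to F$ such that $\|(X+\eta\mathcal{O})s\|\ge\eta\|s\|$ for all $s\in S$ and $\eta\ge0$.
\end{lemma}
\begin{proof}
Take the polar decomposition $X=\mathcal{O}|X|$. Then $X+\eta\mathcal{O}=\mathcal{O}(|X|+\eta)$.
\end{proof}

The inverse of a banded operator decays only exponentially in general. The next lemma gives a criterion for faster decay. It uses a Newton--Schulz type iteration, and it allows the approximate inverses to be very large.

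\begin{lemma}\label{lem:inverse}
Let $X=O(1)$ be $R$-local.
\begin{itemize}
\item[(a)] Suppose that for every $k\ge0$ there is $Y_k$ with bandwidth at most $\kappa^kR$ such that $\|Y_k\|\le\eta_k^{-2}$ and $\|I-Y_kX\|\le\eta_k^2$. Then $X$ has a $\lambda R$-local left inverse of norm at most $\eps^{-3}$.
\item[(b)] Suppose that $X$ has an $R$-local left inverse of norm at most $\eps^{-4}$. Let $Y_*=O(1)$ be $R$-local with $I-Y_*X=O(\eps)$. Then $X$ has a $\lambda R$-local left inverse of the form $Y_*+O(\eps)$.
\end{itemize}
The same holds for right inverses, with the order of all products reversed.
\end{lemma}
\begin{proof}
(a) Let $X_k$ be the approximants of $X$. Put $n=4\theta$ and
\[
\Delta_k=I-Y_kX_{k+2},\qquad\tilde Y_k=\sum_{i<n}\Delta_k^iY_k.
\]
Then $\|\Delta_k\|\le\eta_k$ and $\|\tilde Y_k\|\le2\eta_k^{-2}$. Moreover, $I-\tilde Y_kX_{k+2}=\Delta_k^n$ has norm at most $\eta_{k+1}^4$. Starting from $Z_{-1}=0$, define
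\[
\Gamma_k=I-Z_{k-1}X_{k+2},\qquad Z_k=Z_{k-1}+\Gamma_k\tilde Y_k.
\]
Then $\Gamma_0=I$ and
\[
\Gamma_{k+1}=\Gamma_k\Delta_k^n+Z_k(X_{k+2}-X_{k+3}).
\]
By induction, for all $k\ge0$,
\[
\|Z_k\|\le3\eps^{-2},\qquad
\|\Gamma_{k+1}\|\le\eta_{k+1}^4+6\eps^{-2}\eta_{k+2}\le2\eta_{k+1}^4,\qquad
\|Z_{k+1}-Z_k\|\le4\eta_{k+1}^2.
\]
Hence $Z_k$ converges to a left inverse of $X$. Step $k$ increases the bandwidth by at most $\lambda\kappa^kR$, so $Z_k$ has bandwidth at most $2\lambda\kappa^kR$. Rule (L2) completes the proof.

(b) Let $\hat Y$ be the given left inverse and $\Delta=I-Y_*X$. Take $\sum_{i<6}\Delta^iY_*+\Delta^6\hat Y$.
\end{proof}

\section{Construction of a stable superlocalized hierarchical basis}\label{sec:basis}

\subsection{Superlocalization on a single level}

We start from the LOD. Let $b_T\in C_c^\infty(T)$, $T\in\T^1$, be translates of a fixed function with integral one. Let $B:\Q^1\to V$ map the indicator function of $T$ to $b_T$. Then $\Pi^1B=I$, and $B'q=q$ for $q\in\Q^1$.

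Put $W=V\cap\ker\Pi^1$. Define $\C_*:V'\to W$ by $a(\C_*f,w)=\langle f,w\rangle$ for all $w\in W$, and set $\Psi_*=(I-\C_*\A)B$. Both operators are $O(1)$ by the Poincar\'e inequality, and
\begin{equation}\label{eq:lod}
\C_*\A+\Psi_*\Pi^1=I\ \text{ on }V,\qquad\C_*'=\C_*,\qquad\C_*\Q^1=\{0\},\qquad\Pi^1\Psi_*=I.
\end{equation}
They can be approximated within $\eps$ by operators of bandwidth $C\log(1/\eps)$. We recall the argument of \cite{KY16,KPY18}. Let $\chi_z$ be the multilinear nodal function of a vertex $z$ of $\T^1$, and let $\omega_z$ be the cube of side two centered at $z$. The splitting $w=\sum_z(I-B\Pi^1)(\chi_zw)$ of $w\in W$ into the spaces $W\cap H^1_0(\omega_z\cap\Omega)$ is stable. Hence the damped additive Schwarz iteration for $\C_*$ converges at a uniform geometric rate. Each step adds at most two to the bandwidth.

\begin{definition}
A triple of operators $P:L^2\to\Q^1$, $\C:V'\to V$, $\Psi:\Q^1\to V$ is \emph{admissible} if its components differ in norm from those of $(\Pi^1,\C_*,\Psi_*)$ by at most $\eps^{1/2}$, and
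\begin{equation}\label{eq:triple}
\C\A+\Psi P=I\ \text{ on }V,\qquad\Pi^KP=\Pi^K,\qquad\C\Q^K=\{0\}.
\end{equation}
Its \emph{coarse space} is $U:=\A^{-1}P'\Q^1$.
\end{definition}

The $a$-orthogonal complement of $U$ in $V$ is $V\cap\ker P$. The second condition in \eqref{eq:triple} gives
\begin{equation}\label{eq:contains}
\A^{-1}\Q^K\subset U.
\end{equation}
Set $\Theta:=(I-\C'\A)B$. Transposing the first and third conditions in \eqref{eq:triple} and using \eqref{eq:lod}, we obtain
\begin{equation}\label{eq:theta}
\A\Theta=P'\Psi'\A B,\qquad\Pi^K\Theta=\Pi^K,\qquad\Pi^1\Theta=I+O(\eps^{1/2}).
\end{equation}
Thus $\Theta$ is an isomorphism from $\Q^1$ onto $U$, and $\A\Theta=O(1)$ as a map into $L^2$. If the triple is local, then so is $\Theta$.

To construct a local triple, we need the width estimate of \cite[Theorem~1]{HMP26}; see also \cite{Jin26} and the earlier bounds in \cite{BaL11,Ma26}. Appendix~\ref{app:width} proves the version used here, which includes the boundary. Functions in $V$ are extended by zero.

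\begin{lemma}\label{lem:width}
Let $\omega$ be a cube of side $r$, let $\omega^*$ be the concentric cube of side $3r$, and let $t\ge1$. There is a space $S\subset L^2(\omega)$ with $\dim S\le Ct^{d-1}$ such that
\[
\inf_{s\in S}\|v-s\|_{L^2(\omega)}\le Cre^{-t}\|v\|_{a,\omega^*}
\]
for all $v\in V$ with $\A v=0$ in $\omega^*\cap\Omega$.
\end{lemma}

\begin{proposition}\label{prop:single}
There is $R_0\ge K$, depending on $d,\nu,\alpha,\beta,K,\eps$ but not on the level, with the following property. Every level with $D\ge K$ has an admissible $R_0$-local triple of the form $(\Pi^1,\C_*,\Psi_*)+O(\eps)$.
\end{proposition}
\begin{proof}
Define $\J f=f-\Pi^KB'f$ for $f\in V'$. Then $\J\Q^K=\{0\}$ and $f-\J f\in\Q^K$. In particular, $\C_*\J=\C_*$. We choose $P$ so that
\[
X:=(\J\A,P):V\to V'\times\Q^1
\]
has a local left inverse.

\emph{Step 1: a parametrix.} Let $v\in V$ be such that $\A v$ agrees in $\omega_z\cap\Omega$ with some $\mu\in\Q^1$. For an element $T\subset\omega_z$, the function $\chi_z$ is bounded below on $\supp b_T$. Hence $|\mu_{|T}|=|a(v,b_T)|\le C\|\chi_z\nabla v\|$. Testing with $\chi_z^2v$ gives $\|\chi_z\nabla v\|^2\le C\|\chi_z\nabla v\|\,\|v\|_{L^2(\omega_z)}$, and therefore
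\[
\|\chi_zv\|_V\le C\|v\|_{L^2(\omega_z)}.
\]
Extend the map $v\mapsto\chi_zv$ to the $L^2(\omega_z)$-closure of these functions by continuity, and by zero to its orthogonal complement. This defines $\mathcal{D}_z:L^2(\omega_z)\to V$.

Let $G_z$ be the Dirichlet solution operator on $\omega_z\cap\Omega$. For every $u\in V$, the function $v=u-G_z\J\A u$ is of the above type. Summing over $z$, we get
\begin{equation}\label{eq:parametrix}
u=\mathcal{G}\J\A u+\mathcal{D}u,\qquad\mathcal{G}:=\sum_z(\chi_z-\mathcal{D}_z)G_z,\qquad\mathcal{D}:=\sum_z\mathcal{D}_z.
\end{equation}
The operators $\mathcal{G}:V'\to V$ and $\mathcal{D}:L^2\to V$ are $O(1)$ and have bandwidth at most two.

\emph{Step 2: choice of $P$.} Let $r_0\ge K$ be a power of two that lies between $C_1(\log(1/\eps))^{1/p}$ and twice this number. Put $r_k=\kappa^kr_0$ and $t_k=2\log(1/\eta_{k+1})$. Since $\theta^{d-1}=\kappa^d$, we have $t_k^{d-1}\le\lambda C_1^{-d}r_k^d$. We may thus fix $C_1$ so that Lemma~\ref{lem:width}, with $r=r_k$ and $t=t_k$, gives $\dim S\le r_k^d/4$ for all $k$. Note also that $r_k\le C\log(1/\eta_k)$.

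Let $r_k\le D$ and $\omega\in\T^{r_k}$. Let $G_\omega$ be the Dirichlet solution operator on $\omega^*\cap\Omega$, and put
\[
S_\omega:=S+(G_\omega\Q^K)_{|\omega},\qquad F:=\Q^1\ominus\Q^K.
\]
Since $K\ge8$,
\[
\dim S_\omega\le r_k^d/4+(3r_k/K)^d\le r_k^d/2\le\dim F(\omega).
\]
For $u\in V$, the function $v=u-G_\omega\A u$ satisfies $\A v=0$ in $\omega^*\cap\Omega$ and $\|v\|_{a,\omega^*}\le\|u\|_{a,\omega^*}$. As $\A u-\J\A u\in\Q^K$, Lemma~\ref{lem:width} yields
\begin{equation}\label{eq:split}
(u-G_\omega\J\A u)_{|\omega}=s_\omega+e_\omega,\qquad s_\omega\in S_\omega,\qquad\|e_\omega\|\le\eta_{k+1}\|u\|_{a,\omega^*}.
\end{equation}

Start with $P^{(-1)}=\Pi^1$. Suppose that $P^{(k-1)}$ maps $L^2(\omega)$ into itself for each $\omega\in\T^{r_k}$. Apply Lemma~\ref{lem:polar} to $\pi_FP^{(k-1)}:S_\omega\to F(\omega)$, and set
\[
P^{(k)}=P^{(k-1)}+\eta_k\sum_{\omega\in\T^{r_k}}\mathcal{O}_\omega\pi_{S_\omega}.
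\]
Then $\|P^{(k)}s\|\ge\eta_k\|s\|$ for $s\in S_\omega$. So there is $\Lambda_\omega:\Q^1(\omega)\to S_\omega$ with $\Lambda_\omega P^{(k)}=I$ on $S_\omega$ and $\|\Lambda_\omega\|\le\eta_k^{-1}$. The meshes are nested, so the recursion continues as long as $r_k\le D$.

Let $P$ be the last operator obtained. It is $r_0$-local, it satisfies $\Pi^KP=\Pi^K$, and $\|P-P^{(k)}\|\le2\eta_{k+1}$ for $k\ge-1$.

\emph{Step 3: approximate left inverses.} For $r_k\le D$, define $\mathcal{E}_k:V'\times\Q^1\to L^2$ on each $\omega\in\T^{r_k}$ by
\[
\mathcal{E}_k(f,q)_{|\omega}=(G_\omega f)_{|\omega}+\Lambda_\omega\big((q-P^{(k)}G_\omega f)_{|\omega}\big).
\]
Its bandwidth is at most $2r_k$. The Friedrichs inequality and the finite overlap of the cubes $\omega^*$ give $\sum_\omega\|G_\omega f\|^2\le Cr_k^4\|f\|_{V'}^2$. Hence $\|\mathcal{E}_k\|\le Cr_k^2\eta_k^{-1}$. By \eqref{eq:split},
\[
(\mathcal{E}_kXu-u)_{|\omega}=-e_\omega+\Lambda_\omega\big(P^{(k)}e_\omega+((P-P^{(k)})u)_{|\omega}\big),
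\]
so $\|u-\mathcal{E}_kXu\|\le C\eta_k^{-1}\eta_{k+1}\|u\|_V$. Put
\[
Y_k(f,q)=\mathcal{G}f+\mathcal{D}\mathcal{E}_k(f,q).
\]
By \eqref{eq:parametrix}, $u-Y_kXu=\mathcal{D}(u-\mathcal{E}_kXu)$. Thus $\|Y_k\|\le\eta_k^{-2}$ and $\|I-Y_kX\|\le\eta_k^2$.

Let $Y_*$ approximate $(f,q)\mapsto\C_*f+\Psi_*q$ within $\eps$, with bandwidth $C\log(1/\eps)$. By \eqref{eq:lod}, $Y_*X=I+O(\eps)$. For $r_k>D$, take $Y_k=(Y_*X)^{-1}Y_*$. Its bandwidth is trivially at most $\nu D\le\nu r_k$.

Both parts of Lemma~\ref{lem:inverse} now apply. They give a local left inverse $(f,q)\mapsto\tilde\C f+\Psi q$ of $X$ that equals $Y_*+O(\eps)$. The required triple is $(P,\tilde\C\J,\Psi)$.
\end{proof}

\subsection{Local right inverses}

To orthogonalize against a coarse space without losing locality, we need a local right inverse of its measurement operator. The following lemma creates one by a perturbation of a prescribed form.

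\begin{lemma}\label{lem:right}
Let $E$ and $F$ be cellwise spaces with $n_E\ge2n_F$. Let $Z:E\to F$ and $M:E\to E$ be $R$-local and $O(1)$, and assume $(Me,e)\ge C^{-1}\|e\|^2$ on $E$. Then there is a $\lambda R$-local operator $\Xi:E\to F$ with $\Xi=O(\eps)$ such that $Z+\Xi M$ has a $\lambda R$-local right inverse of norm at most $\eps^{-3}$.
\end{lemma}
\begin{proof}
Let $r_0\in[16d\kappa R,32d\kappa R)$ be a power of two, and put $r_k=\kappa^kr_0$. The boxes of stage $k$ are the elements of $\T^{r_k}$ if $r_k\le D$. Otherwise the only box is $\Omega$. These partitions are nested.

The \emph{core} of a box $\omega$ is the union of those elements of $\T^K$ in $\omega$ whose distance from $\Omega\setminus\omega$ exceeds $\kappa^{k+1}R$. Since $\kappa^{k+1}R+K\le r_k/(8d)$, the core contains at least half of the elements of $\omega$. We can therefore choose a subspace $S_\omega\subset E$, supported in the core, with $\dim S_\omega=\dim F(\omega)$.

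The approximants $Z_{k+1}$ and $M_{k+1}$ map $S_\omega$ into $F(\omega)$ and $E(\omega)$, respectively. By coercivity, $M_\omega:=\pi_{S_\omega}M_{k+1}|_{S_\omega}$ is invertible with $M_\omega^{-1}=O(1)$.

Start with $\Xi^{(-1)}=0$. Suppose that $\Xi^{(k-1)}$ maps $E(\omega)$ into $F(\omega)$ for each box $\omega$ of stage $k$. Apply Lemma~\ref{lem:polar} to $Z_{k+1}+\Xi^{(k-1)}M_{k+1}:S_\omega\to F(\omega)$, and set
\[
\Xi^{(k)}=\Xi^{(k-1)}+\eta_k\sum_\omega\mathcal{O}_\omega M_\omega^{-1}\pi_{S_\omega}.
\]
On $S_\omega$ we have $(\Xi^{(k)}-\Xi^{(k-1)})M_{k+1}=\eta_k\mathcal{O}_\omega$. So $Z_{k+1}+\Xi^{(k)}M_{k+1}$ maps $S_\omega$ bijectively onto $F(\omega)$, and the inverse has norm at most $\eta_k^{-1}$. Let $Y_k:F\to E$ be the direct sum of these inverses. Its bandwidth is at most $\nu r_k$.

The limit $\Xi$ of the $\Xi^{(k)}$ is $\nu r_0$-local, and $\Xi-\Xi^{(k)}=O(\eta_{k+1})$ for $k\ge-1$. Hence
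\[
\|I-(Z+\Xi M)Y_k\|\le C\eta_{k+1}\eta_k^{-1}\le\eta_k^2,
\]
and Lemma~\ref{lem:inverse}(a) applies.
\end{proof}

\subsection{Passing to a coarser level}

We call a map $\Phi$ from a cellwise space $E$ to $V$ \emph{stable} if
\begin{equation}\label{eq:stable}
\|e\|\le C\|\Phi e\|_a,\qquad\|\Phi e\|_V+\|\A\Phi e\|_{L^2}\le C\|e\|\qquad\text{for all }e\in E.
\end{equation}
In the next statement it is essential that $\lambda_0$ does not depend on $K$.

\begin{proposition}\label{prop:step}
There is $\lambda_0\ge1$, depending only on $d$ and $\nu$, with the following property. Let $\ell\ge J$. Suppose that level $\ell+J$ has an admissible triple that is $\rho$-local in the units of that level, with coarse space $U_h$. Put $R=\max\{R_0,\kappa\rho/K\}$. Then level $\ell$ has an admissible $\lambda_0R$-local triple whose coarse space satisfies $U\subset U_h$. Moreover, there is a stable $\lambda_0R$-local isomorphism $\Phi$ from $\Q^{1/K}\ominus\Q^1$ onto the $a$-orthogonal complement of $U$ in $U_h$.
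\end{proposition}
\begin{proof}
We use the units of level $\ell$, write $h=1/K$, and mark the objects of level $\ell+J$ by the index $h$. The change of units multiplies $\A$ by $K^2$, and we divide $\C_h$ by the same factor. It divides bandwidths by $K$ and changes operator norms by at most a fixed power of $K$. Shifting the index of the approximants by one, we see that the given triple is $R$-local and $O(1)$. Conditions \eqref{eq:triple} and \eqref{eq:theta} become
\begin{gather*}
\Psi_hP_h=I-\C_h\A,\qquad\Pi^1P_h=\Pi^1,\qquad\C_h\Q^1=\{0\},\\
\Theta_h'\A=B_h'\A\Psi_hP_h,\qquad\Pi^1\Theta_h=\Pi^1,\qquad\Pi^h\Theta_h=I+O(\eps^{1/2}).
\end{gather*}
Put $E=\Q^h\ominus\Q^1$ and $F=\Q^1\ominus\Q^K$, so that $n_E=K^dn_F$. For $e\in E$ we have $\Pi^1\Theta_he=0$. The Poincar\'e inequality then gives
\begin{equation}\label{eq:coercive}
\|e\|\le2\|\Theta_he\|\le C\|\Theta_he\|_a.
\end{equation}

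\emph{The new triple.} Take $(P^0,\C^0,\Psi^0)$ from Proposition~\ref{prop:single}. The operator $\xi^0:=P^0-\Pi^1=O(\eps)$ has values in $F$. By \eqref{eq:coercive}, Lemma~\ref{lem:right} applies to
\[
Z=\xi^0\Psi_hP_h\Theta_h|_E,\qquad M=\pi_E\Theta_h'\A\Theta_h|_E.
\]
With the resulting $\Xi$, define $\xi:=\xi^0+\Xi\pi_EB_h'\A:V\to F$ and
\[
P:=\Pi^1+\xi\Psi_hP_h,\qquad\C:=\C^0+\Psi^0(\xi\C_h-\Xi\pi_EB_h'),\qquad\Psi:=\Psi^0.
\]
On $V$ we have
\[
P=\Pi^1+\xi(I-\C_h\A)=P^0+(\Xi\pi_EB_h'-\xi\C_h)\A.
\]
Hence $\C\A+\Psi P=\C^0\A+\Psi^0P^0=I$. Since $\xi$ has values in $F$, we have $\Pi^KP=\Pi^K$. For $\mu\in\Q^K$, each of $\C^0\mu$, $\C_h\mu$, and $\pi_EB_h'\mu=\pi_E\mu$ vanishes. So $\C\mu=0$, and \eqref{eq:triple} holds.

Both $\xi$ and $\Xi$ are $O(\eps)$. The new triple therefore equals $(\Pi^1,\C_*,\Psi_*)+O(\eps)$ and is admissible. Finally, $P=(\Pi^1+\xi\Psi_h)P_h$ implies $U\subset U_h$.

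\emph{The complement.} By construction, $P\Theta_h|_E=Z+\Xi M$. This operator has a local right inverse $b_F:F\to E$. For $q\in\Q^1$ we have $q-P\Theta_hq\in F$. Hence
\[
q\mapsto q+b_F(q-P\Theta_hq)
\]
is a local right inverse of $P\Theta_h:\Q^h\to\Q^1$, of norm at most $\eps^{-4}$. Since $P\Theta_h=\Pi^1+O(\eps)$, we can apply Lemma~\ref{lem:inverse}(b) with $Y_*$ the inclusion of $\Q^1$ in $\Q^h$. This gives a local right inverse $b=O(1)$.

As in the method of stable completions \cite{CDP96}, put
\[
\Phi:=\Theta_h(I-bP\Theta_h)|_E.
\]
Then $P\Phi=0$, so the image of $\Phi$ lies in $U_h$ and is $a$-orthogonal to $U$. Moreover, $\Phi=\Theta_h|_E+O(\eps)$, and so $\Phi$ is stable by \eqref{eq:coercive} and \eqref{eq:theta}. It is onto the complement because $\dim E=\dim U_h-\dim U$.

We have used (L1), Lemma~\ref{lem:inverse}, and Lemma~\ref{lem:right} a fixed number of times, starting from $R$-local operators. Thus the triple and $\Phi$ are $\lambda_0R$-local with $\lambda_0=\lambda_0(d,\nu)$.
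\end{proof}

\subsection{The hierarchical basis}

We now state the result in the original units. Let $\{h_{\ell,i}\}_{i=1}^{N_\ell^b}$ be the Haar basis of $\Q_\ell\ominus\Q_{\ell-1}$, where $\Q_{-1}=\{0\}$. Thus $N_0^b=N_0$ and $N_\ell^b=(2^d-1)N_{\ell-1}$. Each $h_{\ell,i}$ is supported in one element $T_{\ell,i}$ of $\T_{\max\{\ell-1,0\}}$. Define
\[
\omega_{\ell,i}^m:=\{x\in\Omega:\dist(x,T_{\ell,i})<mH_\ell\},\qquad
\|v\|_{\ell,\omega}^2:=\|v\|_{a,\omega}^2+H_\ell^{-2}\|v\|_{L^2(\omega)}^2.
\]

\begin{theorem}\label{thm:basis}
Let $\Omega$ and $\mathbf{A}$ be as in the introduction, and let $0<\delta\le1/4$. There is a Riesz basis $\{\varphi_{\ell,i}:\ell\ge0,\ 1\le i\le N_\ell^b\}$ of $V$ with the following properties.
\begin{itemize}
\item[(i)] $a(\varphi_{\ell,i},\varphi_{k,j})=0$ whenever $\ell\ne k$.
\item[(ii)] Each block $\mathbb{A}_\ell=(a(\varphi_{\ell,i},\varphi_{\ell,j}))_{ij}$ has its spectrum in $[1-\delta,1+\delta]$.
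\item[(iii)] $\|\varphi_{\ell,i}\|_{\ell,\Omega\setminus\omega_{\ell,i}^m}\le C\exp(-cm^{d/(d-1)})$ for all $m\ge0$.
\item[(iv)] $\A^{-1}\Q_L\subset\operatorname{span}\{\varphi_{\ell,i}:\ell\le L+j_0\}$ for all $L\ge0$.
\item[(v)] $\|\A\varphi_{\ell,i}\|_{L^2(\Omega)}\le CH_\ell^{-1}$.
\end{itemize}
The integer $j_0$ depends only on $d$ and $\nu$. The constants $C,c>0$ depend only on $d,\nu,\alpha,\beta,\delta$.
\end{theorem}
\begin{proof}
\emph{Step 1: every $J$-th level.} Fix $K=2^J\ge\max\{8,\kappa\lambda_0\}$, then a sufficiently small $\eps$, and put $\rho=\lambda_0R_0$. Then $\kappa\rho/K\le R_0$. So Proposition~\ref{prop:step} turns an admissible $\rho$-local triple into another admissible $\rho$-local triple.

Let $n\ge2$. Start on level $nJ$ with Proposition~\ref{prop:single} and descend to level $J$. This gives spaces $U_J\subset U_{2J}\subset\dots\subset U_{nJ}$ and stable local parametrizations of their successive $a$-orthogonal complements. No constant depends on $n$. From now on, \emph{local} means $R$-local for some $R$ that is independent of $n$ and of the level.

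\emph{Step 2: the intermediate levels.} We use the units of a level $jJ$. Let $\Phi$ be stable and local on $E=\Q^r\ominus\Q^1$, where $1/K\le r\le1/4$. Write $E=E_1\oplus E_2$ with
\[
E_1=\Q^{2r}\ominus\Q^1,\qquad E_2=\Q^r\ominus\Q^{2r}.
\]
Then $n_E\ge2n_{E_1}$. Apply Lemma~\ref{lem:right} with $M=\Phi'\A\Phi$, $F=E_1$, and $Z=\pi_{E_1}M$. It shows that $X=(\pi_{E_1}+\Xi)M$ has a local right inverse.

A partial sum of the Neumann series gives a local operator $Y_*:E_1\to E_1$ within $\eps$ of $(\pi_{E_1}M|_{E_1})^{-1}$. Then $XY_*=I+O(\eps)$. By Lemma~\ref{lem:inverse}(b), $X$ has a local right inverse $b=Y_*+O(\eps)$. Define
\[
\Phi_1=\Phi(\pi_{E_1}+\Xi)'\ \text{ on }E_1,\qquad\Phi_2=\Phi(I-bX)\ \text{ on }E_2.
\]
Their images are $a$-orthogonal, because $\Phi_1'\A\Phi_2=X(I-bX)=0$. Both maps are local. They are stable because $\Xi=O(\eps)$ and $\pi_{E_2}(I-bX)=I+O(\eps)$ on $E_2$. By dimension, their images together span that of $\Phi$.

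We apply this splitting $J-1$ times to each complement from Step 1. The result is a stable local map $\Phi_\ell$ on $\Q_\ell\ominus\Q_{\ell-1}$ for each $J<\ell\le nJ$. The images of these maps are mutually $a$-orthogonal.

\emph{Step 3: normalization.} The spectrum of $M_\ell=\Phi_\ell'\A\Phi_\ell$ lies in $[C^{-1},C]$. Let $q$ be a partial sum of the binomial series for $t^{-1/2}$ with $|tq(t)^2-1|\le\delta$ on this interval. The map $\Phi_\ell q(M_\ell)$ is stable and local, and it has the same image as $\Phi_\ell$. Apply it to the $L^2$-normalized Haar functions and return to the original units, multiplying by the factor that preserves energy norms. This defines $\varphi_{\ell,i}$ for $J<\ell\le nJ$.

Properties (i), (ii), and (v) are now clear. For (iii), let $H=H_{jJ}$ be the unit of length that was used, so that $1\le H/H_\ell\le K$. If $\kappa^kR<mH_\ell/H\le\kappa^{k+1}R$, then the $k$-th approximant of $\varphi_{\ell,i}$ vanishes outside $\omega_{\ell,i}^m$. The tail is therefore at most
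\[
C\eta_k=C\exp\big(-\kappa^{kp}\log(1/\eps)\big)\le C\exp(-cm^p).
\]
The remaining small values of $m$ are covered by \eqref{eq:stable}.

For the levels $\ell\le J$, take any $a$-orthonormal basis of $U_J$, which has dimension $N_J=\sum_{\ell\le J}N_\ell^b$. Here (iii) and (v) follow from the Friedrichs inequality and \eqref{eq:theta}, since $\omega_{\ell,i}^m=\Omega$ for $m>\nu K$.

By \eqref{eq:contains}, $\A^{-1}\Q_{(j-1)J}\subset U_{jJ}$. This gives (iv) with $j_0=2J$, as long as $L+j_0\le nJ$.

\emph{Step 4: infinitely many levels.} The operator $\A^{-1}:L^2\to V$ is compact. By (v) and a diagonal argument, every $\varphi_{\ell,i}$ converges in $V$ along a common subsequence $n\to\infty$. Properties (i)--(iii) and (v) pass to the limit. So does (iv), because (i) and (ii) bound the expansion coefficients. By (iv), the limit family is complete in $V$. By (i) and (ii), it is a Riesz basis.
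\end{proof}

\section{The sparse-compressed solution operator}\label{sec:compression}

From now on, $C$ and $c$ depend only on $d,\nu,\alpha,\beta,\delta$. For an integer $m\ge0$, define the cut-off function and the truncated basis function
\[
\chi_{\ell,i}^m=\min\big\{1,(m-H_\ell^{-1}\dist(\cdot,T_{\ell,i}))_+\big\},\qquad\hat\varphi_{\ell,i}=\chi_{\ell,i}^m\varphi_{\ell,i}.
\]
Thus $\hat\varphi_{\ell,i}$ vanishes outside $\omega_{\ell,i}^m$. We now write $\Phi_\ell\mathbf{c}=\sum_ic_i\varphi_{\ell,i}$ and $\hat\Phi_\ell\mathbf{c}=\sum_ic_i\hat\varphi_{\ell,i}$, and we set $\hat{\mathbb{A}}_\ell=\hat\Phi_\ell'\A\hat\Phi_\ell$. Let $\varrho_{ij}$ be the distance between the centers of $T_{\ell,i}$ and $T_{\ell,j}$, divided by $H_\ell$.

\begin{lemma}\label{lem:truncation}
For all $\ell$, $m$, and $\mathbf{c}$,
\begin{equation}\label{eq:trunc}
\|\Phi_\ell\mathbf{c}\|_{\ell,\Omega}\le C|\mathbf{c}|,\qquad\|(\Phi_\ell-\hat\Phi_\ell)\mathbf{c}\|_{\ell,\Omega}\le Ce^{-cm^p}|\mathbf{c}|.
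\end{equation}
There is $m_0=m_0(d,\nu,\alpha,\beta,\delta)$ such that, for $m\ge m_0$, the spectrum of $\hat{\mathbb{A}}_\ell$ lies in $[1-2\delta,1+2\delta]$ and
\begin{equation}\label{eq:ct}
|(\hat{\mathbb{A}}_\ell^{-1})_{ij}|+|(\mathbb{A}_\ell^{-1})_{ij}|\le Ce^{-c\varrho_{ij}}.
\end{equation}
\end{lemma}
\begin{proof}
Write
\[
\varphi_{\ell,i}-\hat\varphi_{\ell,i}=\sum_{k\ge m}(\chi_{\ell,i}^{k+1}-\chi_{\ell,i}^k)\varphi_{\ell,i}.
\]
By Theorem~\ref{thm:basis}(iii), the $k$-th term has norm at most $Ce^{-ck^p}$. For fixed $k$, at most $C(k+1)^d$ of these terms overlap at any point. Summing over $k$ gives the second bound in \eqref{eq:trunc}, and $m=0$ gives the first. The claim on the spectrum follows.

For \eqref{eq:ct} we use the Combes--Thomas argument \cite{CoT73}. By (iii), the entries of $\mathbb{A}_\ell$ and $\hat{\mathbb{A}}_\ell$ are bounded by $C\exp(-c\varrho_{ij}^p)$. Fix $j$ and conjugate either matrix with $\operatorname{diag}_i(e^{\gamma\varrho_{ij}})$, where $0<\gamma\le1$. By the Schur test, this changes the matrix by at most $C\gamma$ in norm. For small $\gamma$ the conjugated matrix thus has a uniformly bounded inverse, which gives \eqref{eq:ct}.
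\end{proof}

As in \cite{GMPZ24}, the compressed operator keeps only the diagonal blocks and replaces their inverses by approximations $\mathbb{S}_\ell$. We allow the patch order $m=m_\ell$ to depend on the level, and define
\[
\mathcal{S}:=\sum_{\ell=0}^L\hat\Phi_\ell\,\mathbb{S}_\ell\,\hat\Phi_\ell'.
\]

\begin{theorem}\label{thm:main}
Take the basis of Theorem~\ref{thm:basis}. Let $L\ge j_0$ and $m_\ell\ge m_0$, and suppose that $\|\mathbb{S}_\ell-\hat{\mathbb{A}}_\ell^{-1}\|_2\le\tau_\ell\le1$ for $0\le\ell\le L$. Then, for all $f\in L^2(\Omega)$,
\begin{equation}\label{eq:main}
\|\A^{-1}f-\mathcal{S}f\|_a\le\frac{H_{L-j_0}}{\pi\sqrt\alpha}\|f-\Pi_{L-j_0}f\|_{L^2}
+C\sum_{\ell=0}^LH_\ell\big(e^{-cm_\ell^{d/(d-1)}}+\tau_\ell\big)\|f\|_{L^2}.
\end{equation}
The constants do not depend on $L$, $m_\ell$, or $\tau_\ell$. In particular, $m_\ell=m$ and $\tau_\ell=\tau$ give \eqref{eq:new}.
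\end{theorem}
\begin{proof}
By Theorem~\ref{thm:basis}(i), the function $u_L=\sum_{\ell\le L}\Phi_\ell\mathbb{A}_\ell^{-1}\Phi_\ell'f$ is the Galerkin approximation of $u=\A^{-1}f$ in the span of the levels $0,\dots,L$. By (iv), the error $w=u-u_L$ is $a$-orthogonal to $\A^{-1}\Q_{L-j_0}$. This means $\Pi_{L-j_0}w=0$. The Poincar\'e inequality on cubes yields
\[
\|w\|_a^2=(f,w)_{L^2}=(f-\Pi_{L-j_0}f,w)_{L^2}\le\frac{H_{L-j_0}}{\pi\sqrt\alpha}\|f-\Pi_{L-j_0}f\|_{L^2}\|w\|_a.
\]
Next, \eqref{eq:trunc} gives
\begin{gather*}
|\Phi_\ell'f|\le CH_\ell\|f\|_{L^2},\qquad|(\Phi_\ell-\hat\Phi_\ell)'f|\le CH_\ell e^{-cm_\ell^p}\|f\|_{L^2},\\
\|\mathbb{A}_\ell^{-1}-\mathbb{S}_\ell\|_2\le Ce^{-cm_\ell^p}+\tau_\ell.
\end{gather*}
Replacing the three factors one at a time, we obtain
\[
\|\Phi_\ell\mathbb{A}_\ell^{-1}\Phi_\ell'f-\hat\Phi_\ell\mathbb{S}_\ell\hat\Phi_\ell'f\|_a\le CH_\ell\big(e^{-cm_\ell^p}+\tau_\ell\big)\|f\|_{L^2}.
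\]
Summing over $\ell$ proves \eqref{eq:main}. For \eqref{eq:new}, note that $\sum_\ell H_\ell\le2$.
\end{proof}

The weights $H_\ell$ in \eqref{eq:main} permit level-dependent tolerances, as is customary in wavelet compression.

\begin{corollary}
Let $L\ge j_0$ and $0<\mathrm{tol}\le H_L$, and put $t=\log(2H_L/\mathrm{tol})$. One can choose
\[
m_\ell\le C(t+L-\ell)^{(d-1)/d}
\]
and matrices $\mathbb{S}_\ell$ so that the last term in \eqref{eq:main} is at most $C\,\mathrm{tol}\,\|f\|_{L^2}$. The blocks $\hat{\mathbb{A}}_\ell$ then have at most $CN_Lt^{d-1}$ nonzero entries in total, and the blocks $\mathbb{S}_\ell$ have at most $CN_Lt^d$.
\end{corollary}
\begin{proof}
Put $t_\ell=t+2(L-\ell)$, so that $\sum_\ell H_\ell e^{-t_\ell}\le\mathrm{tol}$. Take $m_\ell=\lceil Ct_\ell^{1/p}\rceil$ with $C$ large. Let $\mathbb{S}_\ell$ consist of the entries of $\hat{\mathbb{A}}_\ell^{-1}$ with $\varrho_{ij}\le Ct_\ell$. By \eqref{eq:ct} and the Schur test, we may take $\tau_\ell=e^{-t_\ell}$. A row of $\hat{\mathbb{A}}_\ell$ has at most $Cm_\ell^d\le Ct_\ell^{d-1}$ nonzero entries, and a row of $\mathbb{S}_\ell$ has at most $Ct_\ell^d$. Now sum over the levels, using $N_\ell=2^{-d(L-\ell)}N_L$.
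\end{proof}

\section{Optimality of the decay exponent}\label{sec:sharp}

Compactly supported prewavelets are known not to exist for certain box spline spaces and Sobolev inner products \cite{LoO97}. The following result is quantitative, and it places no restriction on the spaces spanned by the levels.

\begin{theorem}\label{thm:sharp}
Let $\mathbf{A}$ be the identity matrix. Let $\{\varphi_{\ell,i}\}$ be any Riesz basis of $V$, indexed as in Theorem~\ref{thm:basis}, whose levels are mutually $a$-orthogonal. Suppose that, for some $C,c,q>0$,
\[
\|\varphi_{\ell,i}\|_{\ell,\Omega\setminus\omega_{\ell,i}^m}\le Ce^{-cm^q}\qquad\text{for all }\ell,i,m.
\]
Then $q\le d/(d-1)$.
\end{theorem}
\begin{proof}
We may assume $q>1$. In this proof, constants may depend on the given basis and on $\Omega$. The Riesz bounds control the spectra of the blocks $\mathbb{A}_\ell$. Hence the proof of Lemma~\ref{lem:truncation} gives \eqref{eq:trunc} with $q$ in place of $p$, as well as \eqref{eq:ct} for $\mathbb{A}_\ell^{-1}$.

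Let $B_s$ denote Euclidean balls around a fixed point $x_0$, and fix $r$ with $B_{3r}\subset\Omega$. Choose $\chi\in C_c^\infty(B_{3r})$ with $\chi=1$ on $B_{2r}$. Let $v$ be a harmonic polynomial of degree at most $n$ with $v(x_0)=0$, and put $u=\chi v$. By the mean value property and the Poincar\'e inequality, $\|u\|_a\le C\|\nabla v\|_{L^2(B_{3r})}$.

Expand $u=\sum_\ell\Phi_\ell\mathbf{c}_\ell$. By orthogonality, $\mathbf{c}_\ell=\mathbb{A}_\ell^{-1}(a(u,\varphi_{\ell,i}))_i$. Since $u$ is harmonic in $B_{2r}$, truncation of $\varphi_{\ell,i}$ shows that
\[
|a(u,\varphi_{\ell,i})|\le Ce^{-c2^\ell}\|u\|_a\qquad\text{if }T_{\ell,i}\text{ meets }B_{7r/4}.
\]
By \eqref{eq:ct}, a bound of the same form holds for $|c_{\ell,i}|$ if $T_{\ell,i}$ meets $B_{3r/2}$. Here and below, powers of $2^\ell$ are absorbed by decreasing $c$. All other basis functions of level $\ell$ have energy norm at most $Ce^{-c2^\ell}$ on $B_r$. Therefore
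\[
\|\Phi_\ell\mathbf{c}_\ell\|_{a,B_r}\le Ce^{-c2^\ell}\|u\|_a.
\]

Let $L$ be large and $t=c_12^L$, with a small fixed $c_1>0$. Then the levels $\ell>L$ contribute at most $e^{-t}\|u\|_a$ to $\|u\|_{a,B_r}$. Now consider the small ball $B_{H_L}\subset B_r$, and let $m=\lceil C_2t^{1/q}\rceil$ with $C_2$ large. The functions with $\ell\le L$ whose patches $\omega_{\ell,i}^m$ miss $B_{H_L}$ contribute at most $CN_Le^{-2t}\|u\|_a\le e^{-t}\|u\|_a$ on that ball. The number of remaining functions is at most $CLt^{d/q}$.

Take $n=\lfloor t/L\rfloor$. The polynomials $v$ form a space of dimension at least $cn^{d-1}$. If $q>d/(d-1)$, this exceeds $CLt^{d/q}$ for large $L$. Then there is $v\ne0$ for which the coefficients of all remaining functions vanish, and so
\[
\|\nabla v\|_{L^2(B_{H_L})}\le Ce^{-t}\|\nabla v\|_{L^2(B_{3r})}.
\]
On the other hand, the gradients of homogeneous harmonic polynomials of different degrees are orthogonal on every ball $B_s$. Hence
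\[
\|\nabla v\|_{L^2(B_{H_L})}\ge\Big(\frac{H_L}{3r}\Big)^{n-1+d/2}\|\nabla v\|_{L^2(B_{3r})}\ge e^{-(\log2+o(1))t}\|\nabla v\|_{L^2(B_{3r})}
\]
as $L\to\infty$. Since $\log2<1$, this is a contradiction.
\end{proof}

\section{Conclusion}

For symmetric rough coefficients and Cartesian mesh hierarchies, superexponential localization is compatible with uniform stability and with exact orthogonality across levels. It suffices to allow right-hand sides that are not piecewise constant. The resulting compressed operator has an a priori error bound, and the decay exponent of its basis is optimal. For the inverse blocks we have shown only exponential decay. We do not know whether a fully $a$-orthonormal basis with the same localization exists. The finite element discretization and the cost of the construction remain to be studied.

\appendix
\section{Proof of the width estimate}\label{app:width}

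We prove Lemma~\ref{lem:width}. The argument is that of \cite{HMP26}, and it rests on the determinant idea of Li and Wang \cite{LiW00}. Extend $\mathbf{A}$ by $\alpha I$ outside $\Omega$. Let $\mathcal{H}$ consist of the restrictions to $\omega^*$ of all $v\in V$ with $\A v=0$ in $\omega^*\cap\Omega$.

Put $N=\lceil2t\rceil$, and let $\omega=\omega_0\subset\dots\subset\omega_N=\omega^*$ be concentric cubes with gaps $r/N$. Fix an integer $k\ge4\sqrt{\beta/\alpha}/\pi$. Divide each shell $\Sigma_j=\omega_j\setminus\omega_{j-1}$ into cubes of side $r/(kN)$. Each shell contains at most $n_0\le CN^{d-1}$ of them.

Suppose that $v\in\mathcal{H}$ has mean zero on all these cubes in $\Sigma_j$. Let $\chi$ equal one on $\omega_{j-1}$ and zero outside $\omega_j$, with $|\nabla\chi|\le N/r$. Then $\chi v\in H^1_0(\omega^*\cap\Omega)$ is an admissible test function. Together with the Poincar\'e inequality, this gives
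\begin{equation}\label{eq:shell}
\|v\|_{a,\omega_{j-1}}^2\le\frac{\sqrt\beta N}{r}\|v\|_{L^2(\Sigma_j)}\|v\|_{a,\Sigma_j}\le\frac{\sqrt{\beta/\alpha}}{\pi k}\|v\|_{a,\Sigma_j}^2\le\frac14\|v\|_{a,\omega_j}^2.
\end{equation}

Let $\mathcal{F}\subset\mathcal{H}$ be a subspace of finite dimension $n\ge n_0$ such that $\|v\|_{a,\omega}>e^{-t}\|v\|_{a,\omega^*}$ for all nonzero $v\in\mathcal{F}$. Let $D_j$ be the Gram determinant of a fixed basis of $\mathcal{F}$ for the energy product on $\omega_j$. Restriction does not increase the energy, and \eqref{eq:shell} holds on a subspace of codimension at most $n_0$. By the min-max principle, $D_{j-1}\le4^{-(n-n_0)}D_j$. Hence
\[
e^{-2tn}\le D_0/D_N\le4^{-N(n-n_0)},
\]
which implies $n\le4n_0$.

Now complete $\mathcal{H}$, modulo constants, in the norm $\|\cdot\|_{a,\omega^*}$. On this Hilbert space, consider the self-adjoint operator that represents the energy product on $\omega$. By the preceding bound and density, its spectral subspace for the interval $(e^{-2t},1]$ has dimension at most $4n_0$. So every $v\in\mathcal{H}$ differs from an element of this subspace by at most $e^{-t}\|v\|_{a,\omega^*}$ in the seminorm $\|\cdot\|_{a,\omega}$. Let $S$ be spanned by the constants and the restrictions of that subspace to $\omega$. The Poincar\'e inequality on $\omega$ completes the proof. \qed

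\begin{thebibliography}{99}

\bibitem{AHP21} R.~Altmann, P.~Henning, and D.~Peterseim. Numerical homogenization beyond scale separation. \emph{Acta Numer.}, 30:1--86, 2021.

\bibitem{BaL11} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9(1):373--406, 2011.

\bibitem{CDP96} J.~M. Carnicer, W.~Dahmen, and J.~M. Pe\~na. Local decomposition of refinable spaces and wavelets. \emph{Appl. Comput. Harmon. Anal.}, 3(2):127--153, 1996.

\bibitem{CoT73} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{FeP20} M.~Feischl and D.~Peterseim. Sparse compression of expected solution operators. \emph{SIAM J. Numer. Anal.}, 58(6):3144--3164, 2020.

\bibitem{FHKP24} P.~Freese, M.~Hauck, T.~Keil, and D.~Peterseim. A super-localized generalized finite element method. \emph{Numer. Math.}, 156(1):205--235, 2024.

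\bibitem{GMPZ24} J.~C. Garay, H.~Mohr, D.~Peterseim, and C.~Zimmer. Hierarchical super-localized orthogonal decomposition method. arXiv:2407.18671, 2024.

\bibitem{HMP26} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

\bibitem{HaPe23} M.~Hauck and D.~Peterseim. Super-localization of elliptic multiscale problems. \emph{Math. Comp.}, 92(341):981--1003, 2023.

\bibitem{Jin26} K.~Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026; cited in \cite{HMP26}.

\bibitem{KPY18} R.~Kornhuber, D.~Peterseim, and H.~Yserentant. An analysis of a class of variational multiscale methods based on subspace decomposition. \emph{Math. Comp.}, 87(314):2765--2774, 2018.

\bibitem{KY16} R.~Kornhuber and H.~Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. \emph{Multiscale Model. Simul.}, 14(3):1017--1036, 2016.

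\bibitem{LiW00} P.~Li and J.~Wang. Counting dimensions of $L$-harmonic functions. \emph{Ann. of Math. (2)}, 152(2):645--658, 2000.

\bibitem{LoO97} R.~Lorentz and P.~Oswald. Nonexistence of compactly supported box spline prewavelets in Sobolev spaces. In \emph{Surface Fitting and Multiresolution Methods}. Vanderbilt University Press, 1997.

\bibitem{Ma26} C.~Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. \emph{Found. Comput. Math.}, 26(3):1699--1758, 2026.

\bibitem{MaP14} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83(290):2583--2603, 2014.

\bibitem{Owh17} H.~Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Rev.}, 59(1):99--149, 2017.

\bibitem{SKO21} F.~Sch\"afer, M.~Katzfuss, and H.~Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.}, 43(3):A2019--A2046, 2021.

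\end{thebibliography}

\end{document}
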